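# Compressed Sensing of One-Hidden-Layer Neural Circuits: Exact Identification by ℓ₁ Minimization at Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many stimuli $\ell_1$-regularized regression needs to recover a sparse ReLU circuit with one hidden layer and an unknown number of units. Stimuli are Gaussian white noise, possibly added to a subgaussian background. The true units have separated directions, comparable gains, thresholds inside the stimulus range, and weights that are not too uneven. They may far outnumber the inputs. Suppose the circuit has $S$ synapses and the fitted output weights are capped at a constant. We prove that, given $S$ times a polylogarithmic number of noiseless responses, every $\ell_1$-minimal fit among circuits of all widths recovers the true units exactly. This count is optimal up to logarithms. With noise we obtain the error rates of the linear Lasso, again up to logarithms.

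Without a skip connection, no sign constraint is needed. With a skip connection that opposes the hidden pathway, as in the retina, the guarantee holds under sign constraints on both layers, and it can fail at every sample size if either is dropped. Removing the cap can multiply the sample size by the square of the number of units. We also obtain exact recovery through a rectified output, under a visibility condition. The guarantees concern global minimizers, and we do not give an efficient algorithm.

## 1 Introduction

A sparse linear system can be recovered by $\ell_1$ minimization from a number of random measurements nearly proportional to its number of nonzero coefficients [6]. Circuit neuroscience would benefit from the same principle for nonlinear systems. Recordings are short, the possible synapses far outnumber the real ones, and the number of interneurons is seldom known.

Bagherian et al. [2] proposed to identify retinal circuits by fitting an oversized ReLU network with an $\ell_1$ penalty and sign constraints. They proved that a one-hidden-layer network with a skip connection is determined by its full input-output map when its first layer is nonnegative and nondegenerate. Their evidence that the fitting procedure works was empirical. They asked for support recovery and finite-sample guarantees, and suggested that these would depend on skip connections. They also reported that sign constraints are necessary, although their theorem concerns sufficiency.

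We answer these questions for the same network with a scalar output. Our stimuli contain a white-noise component, and the true circuit satisfies quantitative nondegeneracy conditions. Let $k$ be its number of hidden units, $S$ its number of synapses, and $d$ the input dimension.

1. **Nearly optimal recovery.** With a constant cap on the fitted output weights, $S\cdot\mathrm{polylog}(Sd)$ noiseless responses suffice for exact recovery. The fit may have any width, and $k$ may be much larger than $d$. This holds with no skip connection, and with an opposing skip connection under sign constraints. With noise, the $\ell_1$ error of the parameters is of order $S/\sqrt n$ up to logarithms (Theorem 1).
2. **The role of signs.** With a sufficiently strong skip connection, dropping either layer's sign constraint makes the estimator inconsistent (Theorem 2).
3. **The role of the cap.** For large $d$, the uncapped penalty can need order $k^2S$ stimuli. On the circuits that show this, our upper bound matches up to logarithms (Theorem 3).
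4. **Rectified outputs.** Under white noise, exact recovery persists through an output ReLU, provided that the output fires with a margin often enough while each hidden unit is at threshold (Theorem 4).

## 2 Related work

**Identifiability.** Whether a network's function determines its parameters has been studied from Sussmann [17] to recent work on deep ReLU networks [9, 14]. These results do not bound the number of random stimuli needed. No fixed finite set of inputs identifies all ReLU networks [15], so some preference among fits is required.

**Finite-sample recovery.** The closest result is by Li, Wang and Ding [11]. They show that an $\ell_1$-regularized fit of fixed width stably recovers a sparse two-layer ReLU network, with a sample size logarithmic in $d$ and polynomial in the size of the network. Fridovich-Keil and Pilanci [8] recover sparse planted weights by iterative hard thresholding, under structural assumptions on those weights. Wang et al. [18] prove exact recovery of planted neurons by convex programs under isometry conditions. Zhong et al. [20] treat linearly independent hidden units, and Akiyama and Suzuki [1] obtain approximate recovery with overparameterized fits. Polynomial-time prediction is now known for positive bias-free networks [7, 19].

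Several of these works give algorithms, which we do not. We know of no earlier exact recovery bound that is nearly linear in $S$, allows overlapping and linearly dependent units, and holds against fits of every width.

**Techniques.** Our test functions are dual certificates in the sense of super-resolution and off-the-grid compressed sensing [5, 13]. They are oscillating ridge functions, like ridgelets [4]. Zhou, Ge and Jin [21] used high-degree Hermite test functions to isolate separated neurons. The reduction of a weight penalty to a penalty per unit by rescaling is standard [12]. Our last step follows the Lasso analysis in [3], with the uniform bound of [16].

## 3 Problem Statement

We consider the scalar-output network
$$f(x)=W_2\max(0,W_1x+b_1)+W_3x+b_2,\qquad x\in\mathbb R^d .$$
Absorbing the magnitude of each output weight into its unit gives the *effective form*
$$f(x)=\sum_{j=1}^k\varepsilon_j\,[\theta_j\cdot\tilde x]_+ +v\cdot x+c,\qquad \tilde x=(x,1),\quad \theta_j=(w_j,\beta_j),\quad\varepsilon_j=\pm1. \tag{1}$$
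We call $m_j=\|w_j\|_1$ the *gain* of unit $j$. Units of zero gain are absorbed into $c$. The true circuit has $k\ge1$ units, and $S$ is the number of nonzero entries of its $W_1$ and $W_3$.

**Data.** Fix $H\ge2$. The stimuli $x_1,\dots,x_n$ are independent copies of
$$x=z+\xi,\qquad \xi\sim N(0,I_d),\qquad \mathbb E\,e^{(\eta\cdot z)^2/H^2}\le2\ \text{ for all unit vectors }\eta, \tag{2}$$
where $z$ and $\xi$ are independent. This includes white noise ($z=0$), well-conditioned correlated Gaussians, and independent random checkers with a Gaussian dither. The responses are $y_i=f(x_i)+\sigma e_i$, with independent standard Gaussian $e_i$.

**Assumptions on the true circuit.** We call $f$ *$H$-regular* if, for all $j$ and all $i\ne j$:

- (i) $1/H\le m_j\le H$;
- (ii) $\sin\angle(w_i,w_j)\ge1/H$;
- (iii) the density of $\theta_j\cdot\tilde x/\|w_j\|_2$ at zero is at least $1/H$;
- (iv) $\|w_j\|_\infty\|w_j\|_1\le H\|w_j\|_2^2$.

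**Domain knowledge.** We treat two settings.

- **(N) No skip connection.** $W_3=0$ in the true and fitted circuits. All signs are free.
- **(O) Opposing skip connection.** $W_1\ge0$ and $W_2\le0$ in the true and fitted circuits. The true $W_3$ is nonnegative and the fitted $W_3$ is free.

Setting (O) is the retinal motif of direct excitation with feedforward inhibition.

Fix a cap $A\ge\max(1,\sqrt{m_1},\dots,\sqrt{m_k})$. A fitted circuit $\hat f$ is *admissible* if it obeys the chosen setting and its output weights have magnitude at most $A$. It may have any finite number of units, and it need not be sparse or regular.

**The estimator.** Let $P=\|W_1\|_1+\|W_2\|_1+\|W_3\|_1$, with entrywise norms. Biases are not penalized. The objective is
$$\frac1n\sum_{i=1}^n\big(\hat f(x_i)-y_i\big)^2+\lambda P(\hat f). \tag{3}$$
When $\sigma=0$ we also consider minimizing $P$ among exact fits. We scale the true units to minimize their penalty, which gives $P^*=2\sum_j\sqrt{m_j}+\|v\|_1$. With this scaling the true circuit is admissible.

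**Definition (recovery error).** Match some fitted units $l$ one-to-one with true units $j$ of the same output sign. The cost of the matching is
$$\sum_{\text{matched}}\|\theta_l-\theta_j\|_1+\sum_{\text{unmatched, fitted or true}}m+\|\hat v-v\|_1 .$$
Let $\mathrm{err}(\hat f)$ be the least cost. In setting (N) only, fitted units may first be reversed using $[a]_+=[-a]_++a$, and the resulting linear terms are charged as $\hat v$.

In (O), zero error means that the circuits have the same units and skip weights, up to permutation and scaling. In (N), the only further ambiguity is the reversal of a set $J$ of units with $\sum_{j\in J}\varepsilon_jw_j=0$, which no data could detect. No nonempty $J$ has this property if the true weights are generic, or if each true layer has one sign.

## 4 Theoretical Analysis

Write $\|g\|^2=\mathbb E\,g(x)^2$. All proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the stimuli satisfy (2), and let $f$ be $H$-regular in setting (N) or (O). For $\delta\in(0,1)$, put $\Lambda=\log(8nd/\delta)$ and $\Gamma=(H\Lambda)^C$. If*
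$$n\ge\Gamma A^2S,$$
*then the following hold with probability at least $1-\delta$.*

*(a) If $\sigma=0$, every admissible $\hat f$ that fits the data exactly and has $P(\hat f)\le P^*$ satisfies $\mathrm{err}(\hat f)=0$ and $\hat f=f$.*

*(b) If $\lambda>0$ and $\lambda\ge\Gamma A\sigma/\sqrt n$, every admissible $\hat f$ whose objective (3) is at most that of $f$ satisfies*
$$\mathrm{err}(\hat f)\le\Gamma A\lambda S,\qquad\|\hat f-f\|\le\Gamma\lambda\sqrt S .$$

Part (b) yields support recovery. Let $w_{\min}$ be the smallest nonzero magnitude among the entries of the $w_j$ and $v$. Once $\mathrm{err}(\hat f)<w_{\min}/2$, deleting the effective weights of magnitude below $w_{\min}/2$ leaves exactly the true wiring diagram, including the number of units.

**Discussion of the assumptions.** Conditions (i) and (ii) quantify the nondegeneracy conditions of [2]. Condition (iii) says that the stimuli reach each threshold. Condition (iv) holds if each unit's nonzero weights lie within a factor $H$ of each other, or if its fan-in is at most $H^2$. Every circuit with nonzero, non-collinear units is $H$-regular for some $H$. A constant $H$ permits $k$ exponential in $d$.

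Adding a constant vector to the stimuli changes only the biases. Part (a) therefore applies to stimuli with a large mean, which are nonnegative with high probability. Further constraints satisfied by the true circuit, such as anatomical zeros, may be imposed freely.

**Connection to sparse linear systems.** For constant $A$ and $H$, the sample size in (a) is optimal up to logarithms. Indeed, for fixed stimuli and wiring, the responses are piecewise affine in the $S$ effective weights. If $n<S$, almost every choice of weights lies on a segment of choices with identical responses.

With the smallest permitted $\lambda$, part (b) gives the rates $\sigma S/\sqrt n$ and $\sigma\sqrt{S/n}$ up to logarithms. These are the rates of the linear Lasso [3].

**Outline of the proof.** For each true unit we build a test function that oscillates across its threshold hyperplane. It measures the fitted weight near that hyperplane. Different test functions are almost orthogonal, even when $k\gg d$, so all of them together have norm about $\sqrt S$. The penalty is concave in each gain, which prevents the fit from splitting a true unit. In (O), the signs ensure that spurious units cannot take over the work of the skip connection.

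## 5 Practical Considerations

### 5.1 Summary of findings

The positive entries below use the assumptions of Theorem 1(a).

| Skip connection | Sign constraints on the fit | $\ell_1$ minimization |
|---|---|---|
| none | none | exact from $\Gamma A^2S$ stimuli |
| opposing | both layers | exact from $\Gamma A^2S$ stimuli |
| opposing | only one layer | can fail for every $n$ |
| reinforcing | all weights | can fail for every $n$ |

The negative results use the freedom of the biases. They do not apply directly to the simulations in [2], where biases were held fixed.

### 5.2 A skip connection makes both sign constraints necessary

**Theorem 2.** *Let $f$ be as in (O), and let the stimuli be arbitrary.*

*(a) Drop the constraint $W_1\ge0$ on the fit. Suppose $w_j\le v$ entrywise for some $j$. Then every fit with $\mathrm{err}<m_j/2$ can be replaced by one with the same outputs and a smaller penalty.*

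*(b) Instead drop the constraint $W_2\le0$, and let $A\ge2$. Then every fit with $\mathrm{err}<\|v\|_1-4$ can be replaced by one with the same outputs on the stimuli and a smaller penalty. This also holds when all true and fitted weights are nonnegative.*

Minimizers therefore stay a fixed distance from the truth for every $n$ and every $\lambda>0$, provided in (b) that $\|v\|_1>4$. In (b) the circuit may satisfy every hypothesis of the identifiability theorem in [2]. Identifiability alone does not make the estimator consistent.

### 5.3 Uncapped output weights can cost a factor of $k^2$

A fit with penalty at most $P^*$ has output weights at most $P^*$. So Theorem 1(a) holds with no cap if we set $A=1+P^*$. When $v=0$ and $H$ is constant, this gives order $k^2S$ stimuli, up to logarithms. The loss is real.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $k,s\ge1$ there is a circuit with $k$ units and $S=ks$ synapses that is $3$-regular under white noise and belongs to both settings. For any $A\in[1,\infty]$, if*
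$$n\le\min(A,k)^2S/400\qquad\text{and}\qquad d\ge S+Cn,$$
*then with probability at least $0.9$ an admissible one-unit circuit fits its noiseless white-noise data with penalty below $P^*$.*

The concavity that merges duplicate units also makes one large, dense unit cheap. That unit can memorize the data using irrelevant inputs. A cap removes this option and keeps the merging effect.

## 6 Circuits with a rectified output

A ganglion cell's firing rate is better modeled by $[f(x)]_+$ than by $f(x)$. A hidden unit can then be masked, if its threshold is crossed only while the cell is silent. The next theorem excludes this with a margin.

**Theorem 4.** *Let the stimuli be white noise, and let $f$ be $H$-regular in setting (N) or (O), with Euclidean Lipschitz constant $G$. Suppose that*
$$\mathbb P\big(f(x)\ge G/H\ \big|\ \theta_j\cdot\tilde x=0\big)\ge1/H\quad\text{for every }j.$$
*Let $n\ge\Gamma A^2S$, with a larger absolute constant in the exponent of $\Gamma$. With probability at least $1-\delta$, every admissible $\hat f$ with $P(\hat f)\le P^*$ and $[\hat f(x_i)]_+=[f(x_i)]_+$ for all $i$ satisfies $\mathrm{err}(\hat f)=0$ and $\hat f=f$.*

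## 7 Conclusion

For regular one-hidden-layer circuits and stimuli containing white noise, capped $\ell_1$ regression is as economical with data as the linear Lasso, up to logarithms. The number of hidden units need not be known. For this estimator, it is the skip connection that makes sign constraints necessary.

We have not shown that gradient descent finds the minimizer, and we have not optimized the exponent $C$. Deeper circuits, noisy rectified outputs, and stimuli with no white-noise component are not covered.

## A Appendix

We write $X\lesssim Y$ for $X\le(H\Lambda)^{C'}Y$, where $C'$ is an absolute constant that may change between lines. The exponent in Theorem 1 is chosen after all these constants. In A.1–A.6 we assume $n\ge\Gamma A^2S$, so $k\le S\le n$. Note that $\Lambda\ge2$ and $e^{-2\Lambda}\le n^{-2}$.

The standard Gaussian density and distribution function are $\phi$ and $\Phi$. The *activity* of a unit is $\alpha(\theta)=\mathbb P(\theta\cdot\tilde x>0)$. We use the fact that $\sin\angle$ is a metric on lines.

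### A.1 Coordinates around a true unit

Fix $j$. Put $u=w_j/\|w_j\|_2$, $t=-\beta_j/\|w_j\|_2$ and $t_z=t-u\cdot z$. Condition (iii) says that $p:=\mathbb E\phi(t_z)\ge1/H$.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $u$. Let $\pi$ be the conditional law given $u\cdot x=t$. Under $\pi$, the vector $z$ has density $\phi(t_z)/p\le H$ relative to its original law, and $\xi_\perp$ is an independent standard Gaussian on $u^\perp$.

Any $\theta=(w,\beta)$ with $r=w\cdot u>0$ can be written as
$$\theta\cdot\tilde x=r\,(u\cdot x-t-Y),\qquad Y=\zeta+\omega\cdot x,\qquad\omega\perp u. \tag{4}$$
Here $\|\omega\|_2=\tan\angle(w,u)$, and $Y$ depends only on $(z,\xi_\perp)$. Put $\kappa^2=\zeta^2+\|\omega\|_2^2$.

**Lemma 1.** *There is $L=H^{C_0}\ge100H$, with $C_0$ absolute, such that for all $\zeta$ and all $\omega\perp u$:*

*(a) $|t|$, $1/\alpha(\theta_j)$ and $\|\mathbb E_\pi x\|_\infty$ are at most $L$;*

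*(b) $\mathbb E_\pi Y^2\le L\kappa^2$ and $|\alpha(\theta)-\alpha(\theta_j)+p\,\mathbb E_\pi Y|\le L\kappa^2$;*

*(c) $\mathbb E_\pi\min(1,Y^2)\ge\min(1,\kappa^2)/L$;*

*(d) $\mathbb P_\pi\big(|\omega\cdot x|>L\sqrt\Lambda\,\|\omega\|_2\big)\le e^{-2\Lambda}$.*

*Proof.* The variable $\omega\cdot x$ has subgaussian norm $O(H\|\omega\|_2)$, and passing to $\pi$ multiplies its probabilities by at most $H$. This gives (d) and the first part of (b).

The inequality $1/H\le p\le e^{-t^2/8}+2e^{-t^2/4H^2}$ bounds $|t|$, and hence also $\|\mathbb E_\pi x\|_\infty$. Since $\Phi(-a)\ge c\,\phi(a)^2$ for an absolute $c>0$, Jensen's inequality gives $\alpha(\theta_j)\ge cp^2$. This proves (a).

Integrating over $u\cdot\xi$ gives $\alpha(\theta)=\mathbb E\Phi(-t_z-Y)$. Taylor's theorem and $\mathbb E[\phi(t_z)Y]=p\,\mathbb E_\pi Y$ complete (b).

Given $z$, the variable $Y$ is Gaussian with variance $\|\omega\|_2^2$. Therefore $\mathbb E_\pi\min(1,Y^2)\ge c\min(1,\|\omega\|_2^2)$. Also
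$$\min(1,\zeta^2)\le2\,\mathbb E_\pi\min(1,Y^2)+2\min\big(1,\mathbb E_\pi(\omega\cdot x)^2\big),$$
and the last term is $O(H^3)\min(1,\|\omega\|_2^2)$. This proves (c). ∎

### A.2 Test functions

Set $\tau=(L\Lambda)^{-4}$ and $\nu=\sqrt{8\Lambda}/\tau$. For $0\le h\le L$, define
$$\chi_h(y)=\cos(\nu y)\,e^{-hy-y^2/2\tau^2},\qquad K_h(\theta)=\mathbb E_\pi\chi_h(Y).$$
Then $|\chi_0|\le1$, $|\chi_h|\le2$, $|\chi_h''|\lesssim1$ and $K_h(\theta_j)=1$. For $\eta\in\mathbb R^d$, with $y=u\cdot x-t$, define the function of $(z,\xi)$
$$q=\frac{\phi(t_z)}{p\,\phi(t_z+y)}\Big((\eta\cdot u)\chi_h''(y)-(\eta\cdot\xi_\perp)\chi_h'(y)\Big).$$

**Lemma 2.**

*(a) $q$ is orthogonal to affine functions of $x$. If $w\cdot u>0$, then $\mathbb E\big[q\,[\theta\cdot\tilde x]_+\big]=(\eta\cdot w)K_h(\theta)$.*

*(b) $\|q\|\lesssim\|\eta\|_2$.*

*(c) Suppose that $g(z,\xi)$ is affine in $\xi$ along a unit direction $e$ with $|e\cdot u|\ge\tau$. Then $|\mathbb E[qg]|\lesssim n^{-2}\|\eta\|_2\|g\|$.*

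*Proof.* (a) Let $\phi_\perp$ be the density of $\xi_\perp$. Since $t_z+y=u\cdot\xi$, the product of $q$ with the density of $\xi$ is
$$\frac{\phi(t_z)}p\,\partial_u\partial_\eta\big[\chi_h(y)\phi_\perp(\xi_\perp)\big],$$
with derivatives taken in $\xi$. Two integrations by parts annihilate affine functions. For a ReLU, one integration by parts and (4) give
$$-(\eta\cdot w)\,\mathbb E_\pi\int_Y^\infty\chi_h'(y)\,dy=(\eta\cdot w)K_h(\theta).$$

(b) Take $\|\eta\|_2=1$. Define $\tau_1^{-2}=\tau^{-2}-1$, $\mu=\tau_1^2(t_z-h)$ and $\Xi=e^{\tau_1^2(t_z-h)^2/2}$. Completing the square gives
$$q=\Xi\;e^{-(y-\mu)^2/2\tau_1^2}\;\mathrm{Re}\big[e^{i\nu y}Q(y,\eta\cdot\xi_\perp)\big],$$
where $Q$ is a complex polynomial of degree at most two with coefficients $\lesssim1$. We have $\tau\le\tau_1\le2\tau$, so (2) gives $\mathbb E\,\Xi^8=O(1)$. The fixed moments of $y$, $\mu$ and $\eta\cdot\xi_\perp$ are $\lesssim1$. This proves (b).

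(c) Write $\xi=\xi'+Ze$ with $\xi'\perp e$, and condition on $(z,\xi')$. Then $g=g_0+Zg_1$, with $\|g\|^2=\|g_0\|^2+\|g_1\|^2$. Also $y=y'+aZ$, where $a=e\cdot u$.

The function $e^{-(y-\mu)^2/2\tau_1^2}\phi(Z)$ is a Gaussian density in $Z$ multiplied by a number at most one. This Gaussian has variance $V=(1+a^2/\tau_1^2)^{-1}$ and a mean of size $\lesssim|y'|+|\mu|$. Under it, every polynomial $Q_1$ satisfies
$$\big|\mathbb E\,e^{i\nu aZ}Q_1(Z)\big|=e^{-\nu^2a^2V/2}\,\big|\mathbb E\,Q_1(Z+i\nu aV)\big|.$$
Since $|a|,\tau_1\ge\tau$, we have $a^2V\ge\tau^2/2$. The exponential is therefore at most $e^{-2\Lambda}$. It follows that the conditional expectations of $q$ and $Zq$ have magnitude
$$\lesssim n^{-2}\,\Xi\,\big(1+|y'|+|\mu|+|\eta\cdot\xi'_\perp|\big)^3 .$$
This bound has $L^2$ norm $\lesssim n^{-2}$. Cauchy–Schwarz finishes the proof. ∎

Part (c) applies to any function of $w\cdot x$ multiplied by an affine function, provided that $\sin\angle(w,u)\ge\tau$. Take $e$ along the component of $u$ orthogonal to $w$. In the same way, it applies to the test functions of every other true unit.

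The next lemma handles the skip connection. It bounds the activity from below by a quantity that our tests can measure, with equality at the true unit.

**Lemma 3.** *Let $h=p/\alpha(\theta_j)\le L$. If $w\cdot u>0$ and $\sin\angle(w,u)<\tau$, then*
$$\alpha(\theta)\ge\alpha(\theta_j)K_h(\theta)-6n^{-2}\big(1-|K_0(\theta)|\big).$$

*Proof.* We have $\|\omega\|_2\le2\tau$. Put $\kappa_0=5L\sqrt\Lambda\,\tau$.

Suppose first that $|\zeta|\ge\kappa_0$. By Lemma 1(d), $|Y|\ge3L\sqrt\Lambda\,\tau$ outside an event of $\pi$-probability at most $e^{-2\Lambda}$. For such $Y$, both $|\chi_0(Y)|$ and $|\chi_h(Y)|$ are at most $e^{-Y^2/4\tau^2}\le e^{-2\Lambda}$. Hence $|K_0|,|K_h|\le3e^{-2\Lambda}\le1/2$. The claimed lower bound is then nonpositive, so it holds.

Now suppose that $|\zeta|<\kappa_0$, so $\kappa\le2\kappa_0$. For all $y$,
$$\chi_h(y)\le1-hy+3h^2y^2-\tfrac1{11}\min(1,y^2/\tau^2).$$
For $|hy|>1$, this holds because the right side exceeds 2. For $|hy|\le1$, it follows from $e^{-1}\le e^{-hy}\le1-hy+h^2y^2$ and
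$$1-e^{-y^2/2\tau^2}\ge\tfrac14\min(1,y^2/\tau^2). \tag{5}$$
Apply Lemma 1(b), and apply Lemma 1(c) to $Y/\tau$. Since $\min(1,\kappa^2/\tau^2)\ge\kappa^2/4\kappa_0^2$, we get
$$K_h(\theta)\le1-h\,\mathbb E_\pi Y+3L^3\kappa^2-\frac{\kappa^2}{44L\kappa_0^2}\le1-h\,\mathbb E_\pi Y-L^2\kappa^2 .$$
The last step uses the choice of $\tau$. By Lemma 1(a,b), the right side is at most $\alpha(\theta)/\alpha(\theta_j)$. ∎

### A.3 The fitted units near one true unit

Fix an admissible $\hat f$, and index its units by $l$. A unit of gain $m$ contributes at least
$$\psi(m)=\min_{0<a\le A}(a+m/a)\ge\max\big(2\sqrt m,\ m/A\big)$$
to the penalty.

Let $\mathcal C_j$ be the set of fitted units with $\sin\angle(w_l,w_j)<\tau$. These clusters are disjoint by (ii). Let $\mathcal C_0$ contain the remaining units. In (O), every $l\in\mathcal C_j$ has $w_l\cdot w_j>0$. In (N), we reverse units to arrange this, and collect the linear terms in $\hat v$. The symbol $P(\hat f)$ always denotes the penalty before reversal. Define
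$$g_j=\sum_{l\in\mathcal C_j}\varepsilon_l[\theta_l\cdot\tilde x]_+-\varepsilon_j[\theta_j\cdot\tilde x]_+,\qquad g_0=\sum_{l\in\mathcal C_0}\varepsilon_l[\theta_l\cdot\tilde x]_+ .$$

Fix $j\ge1$. Let $I$ be the support of $w_j$, let $w_{l,I}$ be the restriction of $w_l$ to $I$, and put $s_l=\varepsilon_l\varepsilon_j$. The *test error* of the cluster is
$$E_j=\max_{0\le h\le L}\Big\|\sum_{l\in\mathcal C_j}s_lK_h(\theta_l)\,w_{l,I}-w_j\Big\|_1 .$$
By Lemma 2(a), $E_j=\mathbb E[q_jg_j]$ for a test function $q_j$ with $\eta\in[-1,1]^I$.

Put $o_l=s_lK_0(\theta_l)\,\mathrm{sign}(w_j)\cdot w_l$. Then
$$|o_l|\le|K_0(\theta_l)|\,\|w_{l,I}\|_1\le m_l,\qquad\Big|\sum_{l\in\mathcal C_j}o_l-m_j\Big|\le E_j. \tag{6}$$
Let $M$ be the total gain in $\mathcal C_j$. Let $\ast$ be a unit of largest gain, and put $R=M-m_\ast$. For an empty cluster, $M=R=0$. Define
$$D_j=\sum_{l\in\mathcal C_j}(m_l-o_l)+2R,\qquad\rho_j=D_j+E_j .$$

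**Lemma 4.**

*(a) $\displaystyle\sum_{l\in\mathcal C_j}\psi(m_l)-2\sqrt{m_j}\ge\frac{D_j}{6A}-3\sqrt H\,E_j$.*

*(b) Either $m_j+M\lesssim\rho_j$, or else $\varepsilon_\ast=\varepsilon_j$ and*
$$\|\theta_\ast-\theta_j\|_1+|\alpha(\theta_\ast)-\alpha(\theta_j)|+R\lesssim\rho_j .$$

*Proof.* (a) Let $\Psi=\sum_l\psi(m_l)$ and $N=M+2R$. Since $\sqrt{m_\ast m_l}\ge m_l$, we have $(\sum_l\sqrt{m_l})^2\ge N$. Thus $\Psi\ge2\sqrt N$. Also $\Psi\ge M/A\ge N/3A$. By (6),
$$N\ge m_j-E_j,\qquad D_j\le N-m_j+E_j.$$

If $N\le m_j$, then $D_j\le E_j$ and $\Psi-2\sqrt{m_j}\ge-2E_j/\sqrt{m_j}\ge-2\sqrt H\,E_j$. This gives the claim.

If $N>m_j$, it suffices to show that $\Psi-2\sqrt{m_j}\ge(N-m_j)/6A$. When $\Psi\le4\sqrt{m_j}$, the left side equals
$$\frac{\Psi^2-4m_j}{\Psi+2\sqrt{m_j}}\ge\frac{4(N-m_j)}{6\sqrt{m_j}},$$
and $\sqrt{m_j}\le A$. Otherwise it is at least $\Psi/2\ge N/6A$.

(b) By (6), $M\le m_j+\rho_j$. So the first alternative holds if $\rho_j\ge(H\Lambda)^{-C_1}$. Assume the opposite inequality, with $C_1$ a sufficiently large absolute constant.

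Then $m_\ast\ge\|w_{\ast,I}\|_1\ge o_\ast\ge m_j-E_j-R\ge1/2H$, and $m_\ast\le2H$. Since $m_\ast-o_\ast\le\rho_j$, (6) gives
$$\|w_{\ast,I^c}\|_1\le\rho_j,\qquad1-|K_0(\theta_\ast)|\le2H\rho_j .$$
Use the coordinates (4) for $\theta_\ast$. By (5) and Lemma 1(c), $\kappa^2\lesssim\rho_j$. Taylor's theorem and Lemma 1(b) then give
$$|K_h(\theta_\ast)-1+h\,\mathbb E_\pi Y|\lesssim\rho_j .$$
The definition of $E_j$ gives
$$\|s_\ast K_h(\theta_\ast)w_{\ast,I}-w_j\|_1\le E_j+2R.$$
Taking $h=0$ yields $\|s_\ast w_\ast-w_j\|_1\lesssim\rho_j$. Comparing $h=1$ with $h=0$ yields $|\mathbb E_\pi Y|\lesssim\rho_j$.

Conditions (i) and (iv) imply $\|u\|_\infty\le H^2\|w_j\|_2$. Hence
$$\big|s_\ast r-\|w_j\|_2\big|=|u\cdot(s_\ast w_\ast-w_j)|\lesssim\rho_j\|w_j\|_2 .$$
As $r>0$ and $\rho_j$ is small, $s_\ast=1$.

By (4), $\mathbb E_\pi[(\theta_\ast-\theta_j)\cdot\tilde x]=-r\,\mathbb E_\pi Y$, and $r\le m_\ast$. Therefore
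$$|\beta_\ast-\beta_j|\le2H|\mathbb E_\pi Y|+L\|w_\ast-w_j\|_1\lesssim\rho_j.$$
The bound on the activities follows from Lemma 1(b). ∎

We match $\ast$ to $j$ in the second alternative and leave all other units unmatched. Let $\rho_0$ be the total gain of $\mathcal C_0$. For every $i\ge0$ we obtain three facts.

**(F1)** Cluster $i$ contributes $\lesssim\rho_i$ to the matching cost.

**(F2)** $\|\mathbb E\nabla g_i\|_1\lesssim\rho_i$. This follows from $\mathbb E\nabla[\theta\cdot\tilde x]_+=\alpha(\theta)w$.

**(F3)** $|\mathbb E[qg_i]|\lesssim n^{-2}\|\eta\|_2\,\rho_i$ for every test function $q$ of a true unit $j\ne i$.

To prove (F3), replace each unmatched unit by $[\theta\cdot\tilde x]_+-[\beta]_+$, whose norm is $\lesssim\|w\|_1$. Write a matched difference as
$$\int_0^1\mathbf 1\{\theta^a\cdot\tilde x>0\}\,(\theta_\ast-\theta_i)\cdot\tilde x\,da,\qquad\theta^a=a\theta_\ast+(1-a)\theta_i .$$
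The weight vectors of the $\theta^a$ lie in the convex cone $\{w:w\cdot w_i>0,\ \sin\angle(w,w_i)<\tau\}$. Every direction $w$ that occurs thus has $\sin\angle(w,w_j)\ge\tau$. Lemma 2(c) now applies term by term.

### A.4 A global stability inequality

**Proposition 5.** *There is $\Gamma_1\lesssim1$ such that every admissible $\hat f$, with $\Delta=\hat f-f$, satisfies*
$$\frac{\mathrm{err}(\hat f)}{A\Gamma_1}\le P(\hat f)-P^*+\Gamma_1\sqrt S\,\|\Delta\| .$$

*Proof.* Put $\rho=\sum_{j\ge0}\rho_j$ and $E=\sum_{j\ge1}E_j$. Let $I_j$ be the support of $w_j$.

*The test errors.* By Lemma 2(b,c),
$$\Big\|\sum_jq_j\Big\|^2\lesssim\sum_j|I_j|+n^{-2}\Big(\sum_j\sqrt{|I_j|}\Big)^2\le2S .$$
The function $\Delta-\sum_{i\ge0}g_i$ is affine. So Lemma 2(a) and (F3) give
$$E=\mathbb E\Big[\Delta\sum_jq_j\Big]-\sum_{j\ge1}\sum_{i\ne j}\mathbb E[q_jg_i]\lesssim\sqrt S\,\|\Delta\|+\rho/n. \tag{7}$$

*The hidden units.* By Lemma 4(a) and $\psi(m)\ge m/A$, their penalty exceeds that of the true units by at least
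$$\rho/6A-4\sqrt H\,E. \tag{8}$$

*The linear term.* Gaussian integration by parts gives $\mathbb E\nabla\Delta=\mathbb E[\Delta\xi]$, so $\|\mathbb E\nabla\Delta\|_2\le\|\Delta\|$. Moreover,
$$\hat v-v=\mathbb E\nabla\Delta-\sum_{i\ge0}\mathbb E\nabla g_i. \tag{9}$$

In (N), let $T=\bigcup_jI_j$. The vector $\hat v$ comes only from reversed units, so (6) gives $\|\hat v_{T^c}\|_1\le\sum_jD_j\le\rho$.

In (O), let $T$ be the support of $v$. All hidden units are inhibitory, so (9) gives
$$\mathbf 1_T\cdot(\hat v-v)\ge-\sqrt S\,\|\Delta\|+\sum_l\alpha(\theta_l)\,\mathbf 1_T\cdot w_l-\sum_j\alpha(\theta_j)\,\mathbf 1_T\cdot w_j .$$
Because $w_l\ge0$, we may discard $\mathcal C_0$ and replace $T$ by $T\cap I_j$ for the units in $\mathcal C_j$. By (6), $\sum_{l\in\mathcal C_j}m_l(1-|K_0(\theta_l)|)\le D_j$. Lemma 3 and the definition of $E_j$ therefore give
$$\sum_{l\in\mathcal C_j}\alpha(\theta_l)\,\mathbf 1_{T\cap I_j}\cdot w_l\ge\alpha(\theta_j)\,\mathbf 1_T\cdot w_j-E_j-6n^{-2}D_j .$$
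Since $v\ge0$, we conclude that
$$\|\hat v\|_1-\|v\|_1\ge\|\hat v_{T^c}\|_1-\sqrt S\,\|\Delta\|-E-6n^{-2}\rho. \tag{10}$$

*Combining the bounds.* Use (8), add (10) in setting (O), and substitute (7). Since $n\ge\Gamma A^2S$, the negative terms proportional to $\rho$ total at most $\rho/12A$ in magnitude. In both settings we obtain, for some $\Gamma_0\lesssim1$,
$$\rho+\|\hat v_{T^c}\|_1\le24A\big(P(\hat f)-P^*+\Gamma_0\sqrt S\,\|\Delta\|\big).$$
Finally, $|T|\le S$, so (9) and (F2) give $\|(\hat v-v)_T\|_1\lesssim\sqrt S\,\|\Delta\|+\rho$. With (F1),
$$\mathrm{err}(\hat f)\lesssim\rho+\|\hat v_{T^c}\|_1+\sqrt S\,\|\Delta\|.$$
The last two displays prove the proposition. ∎

### A.5 From the sample to the population

Write $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$. We use the following consequence of [16, Theorem 1] for the squared loss. Let a function class be bounded by $b$, and let its Rademacher complexity be at most $\mathcal R$ on every set of $n$ points. Then, with probability at least $1-\delta$, every $g$ in the class satisfies
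$$\|g\|^2\le2\|g\|_n^2+O\big(\mathcal R^2\log^3n+b^2\log(1/\delta)/n\big). \tag{11}$$

**Lemma 6.** *With probability at least $1-\delta$, every admissible $\hat f$ satisfies*
$$\|\Delta\|\lesssim\|\Delta\|_n+\frac{\mathrm{err}(\hat f)}{\sqrt n},\qquad\Big|\frac1n\sum_ie_i\Delta(x_i)\Big|\lesssim\frac{\mathrm{err}(\hat f)+\|\Delta\|_n}{\sqrt n}.$$

*Proof.* Let $\mathcal A$ consist of the functions
$$[a\,\ell(x)+\theta\cdot\tilde x]_+-[a\,\ell(x)]_+,\qquad a\ge0,\quad\|\theta\|_1\le1,\quad\ell\in\{1,-1,\theta_1\cdot\tilde x,\dots,\theta_k\cdot\tilde x\}.$$
Each is bounded in magnitude by $\|\tilde x\|_\infty$. Let $\mathcal F$ be the convex hull of $\pm\mathcal A$.

Up to sign and an additive constant, each matched difference and each unmatched unit is its cost times an element of $\mathcal A$. A linear function is the difference of two ReLUs. Hence $\Delta\in2\,\mathrm{err}(\hat f)\,\mathcal F+\mathbb R$.

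Choose $B=O(H\sqrt\Lambda)$ such that all stimuli lie in the box $\|\tilde x\|_\infty\le B$ with probability at least $1-\delta/4$, and such that
$$\mathbb E\big[\|\tilde x\|_\infty^2;\ \|\tilde x\|_\infty>B\big]\le1/n.$$

Fix at most $n$ points in the box. For fixed $(a,\ell)$, the contraction principle [10] gives
$$\mathbb E\sup_\theta\Big|\sum_ie_ig(x_i)\Big|=O(B\sqrt{n\Lambda}),$$
where $g$ is the corresponding element of $\mathcal A$. This supremum is a $B\sqrt n$-Lipschitz function of the $e_i$.

The value $g(x_i)$ depends on $a$ only through $a\ell(x_i)$ clipped to $[-B,B]$, and that dependence is 1-Lipschitz. As $a$ increases, the vector of clipped values traces a curve of $\ell_1$ length at most $nB$. So $n+1$ values of $a$ cover this curve to $\ell_1$ distance $B$. Rounding $a$ to these values changes the sum by at most $B\max_i|e_i|$.

Gaussian concentration and a union bound over the $(k+2)(n+1)$ pairs $(a,\ell)$ now give
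$$\sup_{g\in\mathcal F}\Big|\frac1n\sum_ie_ig(x_i)\Big|+\Big|\frac1n\sum_ie_i\Big|\lesssim n^{-1/2}, \tag{12}$$
both in expectation and with probability at least $1-\delta/4$. The constant part of $\Delta$ has magnitude at most $\|\Delta\|_n+2B\,\mathrm{err}(\hat f)$. This proves the second claim.

Gaussian averages dominate Rademacher averages up to a constant. By (12), we may therefore apply (11) with $\mathcal R\lesssim n^{-1/2}$, and confidence $\delta/4$, to the functions $g+c$ with $g\in\mathcal F$ and $|c|\le2B$, set to zero outside the box. The part outside the box adds at most $9/n$ to the squared norm. So
$$\|g+c\|\lesssim\|g+c\|_n+n^{-1/2}.$$
For $|c|>2B$ the same bound is immediate, because $\|g+c\|_n\ge|c|/2$ and $\|g+c\|\le2|c|$. Rescaling proves the first claim. ∎

### A.6 Proof of Theorem 1

Work on the event of Lemma 6, and enlarge $\Gamma_1$ to cover its constants. Take $C$ large enough that $n\ge4A^2\Gamma_1^6S$. Proposition 5 and Lemma 6 give
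$$\frac{\mathrm{err}(\hat f)}{2A\Gamma_1}\le P(\hat f)-P^*+\Gamma_1^2\sqrt S\,\|\Delta\|_n. \tag{13}$$

In (a), the right side is nonpositive, so $\mathrm{err}(\hat f)=0$. Then $\Delta$ is constant. It vanishes on the data, so $\hat f=f$.

In (b), comparing objectives gives
$$\|\Delta\|_n^2+\lambda\big(P(\hat f)-P^*\big)\le\frac{2\sigma}n\sum_ie_i\Delta(x_i)\le\frac{2\sigma\Gamma_1}{\sqrt n}\big(\mathrm{err}(\hat f)+\|\Delta\|_n\big).$$
If $\lambda\ge8A\Gamma_1^2\sigma/\sqrt n$, combining this with (13) yields
$$\|\Delta\|_n^2+\frac{\lambda\,\mathrm{err}(\hat f)}{4A\Gamma_1}\le2\lambda\Gamma_1^2\sqrt S\,\|\Delta\|_n .$$
Hence $\|\Delta\|_n\le2\lambda\Gamma_1^2\sqrt S$ and $\mathrm{err}(\hat f)\le16A\Gamma_1^5\lambda S$. Lemma 6 and $n\ge A^2S$ then give $\|\Delta\|\lesssim\lambda\sqrt S$. ∎

### A.7 Proof of Theorem 2

(a) Since $\mathrm{err}<m_j$, unit $j$ is matched to some fitted unit $l$. Reverse that unit using
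$$-[\theta_l\cdot\tilde x]_+=-[-\theta_l\cdot\tilde x]_+-\theta_l\cdot\tilde x.$$
The hidden penalty is unchanged, and the skip weights become $\hat v-w_l$. Because $0\le w_j\le v$,
$$\|\hat v-w_l\|_1\le\|v\|_1-m_j+\mathrm{err}\le\|\hat v\|_1-m_j+2\,\mathrm{err}<\|\hat v\|_1 .$$

(b) The positive part $\hat v_+$ satisfies $\|\hat v_+\|_1\ge\|v\|_1-\mathrm{err}>4$. Remove it from the skip connection. Add a hidden unit with input weights $\hat v_+/2$, output weight 2, and a bias large enough to keep it active on all stimuli. After adjusting the output bias, the outputs on the stimuli are unchanged. The penalty falls by $\|\hat v_+\|_1/2-2>0$. The only property of the true circuit used here is $v\ge0$, and all new weights are nonnegative. ∎

### A.8 Proof of Theorem 3

Let $f(x)=-\sum_{j\le k}[w_j\cdot x]_+$, where the $w_j$ have disjoint supports of size $s$ and nonzero entries $1/s$. This circuit is 3-regular, with $P^*=2k$ and $\mathrm{Var}\,f\le k/s$. Put $\bar f=\mathbb Ef$. By Markov's inequality, the response vector $y$ satisfies $\|y-\bar f\mathbf 1\|_2^2\le20nk/s$ with probability at least $0.95$.

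The $N=d-S$ irrelevant inputs give independent standard Gaussian data columns $X_1,\dots,X_N\in\mathbb R^n$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\eta\|_2=1}\Big|\frac1N\sum_i[\eta\cdot X_i]_+-\frac1{\sqrt{2\pi}}\Big|\le4\sqrt{n/N}.$$
For $N\ge Cn$, with probability at least $0.95$, every unit vector $\eta$ therefore has $\max_i\eta\cdot X_i\ge1/4$. The convex hull of the columns then contains the ball of radius $1/4$.

Let $a=\min(A,k)$. On both events there is $w\ge0$, supported on irrelevant inputs, with $w\cdot x_i=\bar f-y_i$ for all $i$ and
$$\|w\|_1\le4\sqrt{20nk/s}<ak .$$
For large $\beta$, the circuit $\bar f+\beta-[w\cdot x+\beta]_+$ fits the data. With output weight $-a$, it is admissible and has penalty $a+\|w\|_1/a<2k$. ∎

### A.9 Proof of Theorem 4

Write $x=z+\gamma\xi$, with independent $z\sim N(0,(1-\gamma^2)I)$ and $\xi\sim N(0,I)$. Here $\gamma=(H\Lambda)^{-C_2}$ for a large absolute constant $C_2$. Let $F(z)=\mathbb E_\xi f(z+\gamma\xi)$, and let $\mathcal G$ be the event $F(z)\ge G/2H$. By Gaussian concentration, for every $z$,
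$$\mathbb P_\xi\big(|f(x)-F(z)|>G/4H\big)\le2e^{-1/(32H^2\gamma^2)}\le\min(\delta/4n,\ 1/4H). \tag{14}$$

Condition on the threshold hyperplane $u\cdot x=t$ of unit $j$. Then $\xi_\perp$ remains standard and independent of $z$, while $u\cdot\xi$ has law $N(\gamma t,1-\gamma^2)$. By (iii), $|t|\le\sqrt{2\log H}$.

Replace $u\cdot\xi$ by an independent standard Gaussian. By the Lipschitz bound and Markov's inequality, this changes $f$ by more than $G/4H$ with probability at most $1/4H$. After the replacement, (14) applies. The hypothesis of the theorem therefore gives
$$\mathbb P(\mathcal G\mid u\cdot x=t)\ge1/2H .$$
By (iii), the density of $u\cdot x$ at $t$, restricted to $\mathcal G$, is at least $1/2H^2$. This density is at most $\mathbb P(\mathcal G)/\gamma$, so $\mathbb P(\mathcal G)\ge\gamma/2H^2$.

Conditionally on $\mathcal G$, the stimulus $x'=z/\gamma+\xi$ satisfies (2) with some $H'\lesssim1$. The circuit $x'\mapsto f(\gamma x')/\gamma$ is $H'$-regular for this stimulus. The rescaling changes only biases, so it preserves penalties and admissibility.

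By Chernoff's bound and (14), the following holds with probability at least $1-\delta/2$. At least $n'=\lfloor n\,\mathbb P(\mathcal G)/2\rfloor$ samples lie in $\mathcal G$, and all samples in $\mathcal G$ have $f(x_i)>0$. On these samples, equality of the rectified outputs forces $\hat f(x_i)=f(x_i)$.

In an infinite sequence of samples, the first $n'$ that lie in $\mathcal G$ are independent draws from the conditional law. Theorem 1(a), applied to them with parameters $H'$ and $\delta/2$, completes the proof. ∎
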